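# The Exact Price of Sampled Rewards in Task-agnostic Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In task-agnostic reinforcement learning, an agent explores an MDP without rewards and must then solve $N$ tasks from noisy reward labels attached to its trajectories. Zhang, Ma and Singla (2020) introduced this problem and stated a lower bound of $\Omega(H^2SA\log N/\epsilon^2)$ episodes. We show that this bound is false for large $N$, and we determine the true dependence on $N$, including its constant, for every tabular MDP. For small $\epsilon$ and large $N$, the sample complexity on a kernel $P$ is $(1+o(1))\,\Gamma(P)\log N/(2\epsilon^2)$, where $\Gamma(P)$ is a $\chi^2$ radius of the occupancy polytope. An algorithm that does not know $P$ attains this threshold. Below it, the success probability tends to zero, even for a learner that knows $P$ and sees all labels while exploring. The worst-case value of $\Gamma$ is about $HSA$, and the instance previously proposed as hard *minimizes* $\Gamma$. For every $N$, we also determine, up to constants and lower-order terms, what sampled rewards add to the cost of reward-free exploration.

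## 1 Introduction

Exploration is expensive, so it is natural to reuse one dataset for many objectives. Most theory on this subject assumes that the planner is handed each reward function exactly. In a recommender system, however, an objective such as click rate is known only through noisy observations on the logged interactions.

The task-agnostic framework of Zhang et al. (2020) models this situation. Their algorithm UCBZero solves $N$ tasks with $\tilde O(H^5SA\log N/\epsilon^2)$ episodes. Their Theorem 5 states that $\Omega(H^2SA\log N/\epsilon^2)$ episodes are necessary. Later work has largely settled the case of known rewards, where the cost eventually stops growing with $N$. With sampled rewards it keeps growing, which leads to our question: *How many episodes does it cost to double the number of tasks?*

A union bound suggests order $H^3SA/\epsilon^2$, since that is the cost of halving the failure probability of one task (Domingues et al., 2021). But all tasks share the same transition samples, and only the label noise is drawn afresh. We show that the eventual cost is smaller by a factor $H^2$, and we compute it exactly.

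**Our Contributions:**

1. We find the **exact coefficient of $\log N$ for every kernel**. The lower bound is a strong converse and allows reward feedback during exploration (Theorems 1 and 3).
2. We show that the worst-case coefficient is $(\frac12+o(1))HSA/\epsilon^2$, which **refutes the stated lower bound** (Theorem 2). That bound does hold for any planner that uses UCBZero's data. The same example shows that UCBZero's visitation guarantee is tight in $H$, $S$ and $A$ (Theorem 6).
3. For **every $N$**, we show that the task-agnostic complexity is the reward-free complexity plus $HSA\log(A^HN/p)/\epsilon^2$, up to constants and a lower-order term (Theorems 5 and 7). If labels may be correlated within an episode, the coefficient of $\log N$ becomes $\Theta(HS(A+H)/\epsilon^2)$ (Theorem 8).

| Setting | Zhang et al. (2020) | This paper |
|---|---|---|
| Any fixed kernel $P$ | $\tilde O(H^5SA)$ | $\Gamma(P)/2$ |
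| Worst-case kernel | claimed $\Omega(H^2SA)$ | $(\frac12+o(1))HSA$ |
| Uniform transitions | claimed $\Omega(H^2SA)$ | $H(A-1)/2$ |
| Worst case, correlated labels | – | $\Theta(HS(A+H))$ |
| Worst case, UCBZero's data | $\tilde O(H^5SA)$ | $\Omega(H^2SA)$ |

*Table 1: The coefficient of $\log N/\epsilon^2$ for large $N$ and small $\epsilon$. The $o(1)$ vanishes when $SA\to\infty$ and $\lceil\log_AS\rceil=o(H)$.*

## 2 Related Work

**Many known rewards.** Jin et al. (2020) introduced reward-free exploration. Its complexity for unrestricted rewards is $\tilde\Theta(H^3S^2A/\epsilon^2)$ (Ménard et al., 2021; Ridel and Cohen, 2026). For polynomially many rewards and small $\epsilon$, $\tilde O(H^3SA/\epsilon^2)$ episodes suffice (Li et al., 2024; Ridel and Cohen, 2026). Chen and Zhang (2026) prove a lower bound of $\tilde\Omega(H^3SA\min\{\log N,S\}/\epsilon^2)$ for $N$ known rewards. These results measure the cost of learning transitions. They do not determine the cost of label noise.

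**Experimental design.** The quantity $\Gamma$ is a centered relative of $L_1$-coverability (Amortila et al., 2024). Similar norms of occupancy differences appear in single-task instance-dependent bounds (Al-Marjani et al., 2023; Narang et al., 2024). Optimizing over both the design and the answer is familiar from Degenne and Koolen (2019). Maiti et al. (2026) compare adaptive and non-adaptive designs for a single linear bandit. Our limit is different: the confidence is fixed and the number of tasks grows.

**Borrowed techniques.** We use the policy cover of Jin et al. (2020). We also use log-barrier designs (Kiefer and Wolfowitz, 1960) with multiplicative occupancy estimates, as Li et al. (2024) do. Regularizing occupancies is common in offline RL (Zhan et al., 2022). Theorem 7 uses a PAC-Bayes change of measure (McAllester, 1999). Trees and planted actions are standard in lower bounds (Zimin and Neu, 2013; Domingues et al., 2021).

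## 3 Preliminaries

We consider episodic MDPs with $S$ states, $A\ge2$ actions, horizon $H$, a step-dependent kernel $P$ and a fixed initial state $s_1$. Write $x=(h,s,a)$, and let $D=HSA$ be the number of such triples.

The *occupancy* $d^\pi(x)$ is the probability that policy $\pi$ visits $x$. The value of $\pi$ under mean reward $r$ is $\langle d^\pi,r\rangle$. The set $\mathcal O$ of all occupancies, including those of randomized and history-dependent policies, is the convex hull of the occupancies of the $A^{HS}$ deterministic Markov policies. Each $\mu\in\mathcal O$ is generated by the Markov policy $\pi_h(a|s)\propto\mu(h,s,a)$.

The *reachability* of $x$ is $\delta(x)=\delta_h(s)=\max_{d\in\mathcal O}d(x)$. Put
$$\kappa(P)=\min_{\mu\in\mathcal O}\max_x\delta(x)/\mu(x),$$
where $0/0=0$. Averaging one maximizer for each $x$ shows that $\kappa(P)\le D$.

Logarithms are natural, and $c,C$ denote positive absolute constants. In our results, $\tilde O$ hides logarithmic factors but **never any dependence on $N$**.

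**Task-agnostic RL.** The agent explores without rewards. Then, for each task $j\in[N]$, every visit to $x$ receives an independent label from an unknown distribution on $[0,1]$ with mean $r^{(j)}(x)$. The agent returns one possibly stochastic policy per task.

An algorithm is *$(\epsilon,p)$-correct with budget $K$* if, for any $N$ tasks, with probability at least $1-p$ it uses at most $K$ episodes and all its policies are $\epsilon$-optimal. We assume $0<\epsilon\le H$. Let $K_{\rm TA}(N,\epsilon,p)$ be the least budget of an algorithm that is correct on every kernel. Let $K_{\rm RF}(N,\epsilon,p)$ be the same quantity when the $N$ mean rewards, fixed in advance, are revealed exactly after exploration.

**Definition 1.** Let $\|u\|_{1/\mu}^2=\sum_xu(x)^2/\mu(x)$. The *$\chi^2$ radius* of $P$ is
$$\Gamma(P)=\min_{\mu,\nu\in\mathcal O}\ \max_{d\in\mathcal O}\ \|d-\nu\|_{1/\mu}^2 .$$

Here $\mu$ is the exploration policy, and $\nu$ is the safest output when the labels make all policies look equally good. The minimum exists by lower semicontinuity.

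## 4 ChiDesign: Exploration for Many Tasks

The algorithm first learns a model, at a cost independent of $N$. It then samples from the design of Definition 1 and regularizes each task's policy toward the center $\nu$.

> **Algorithm 1: ChiDesign**
>
> **Parameters:** slack $\gamma\in(0,1)$, $g=\gamma/100$, $\epsilon'=(1-3g)\epsilon$, $\theta=g\min\{\epsilon,1\}/D$, $\tau=g\theta/D$, $L=\log(3N/p)+\frac D2\log(1/g)$.
>
> **Exploration phase**
> 1. Using Lemma 9, learn a model whose occupancies are within $g\tau$ of the true ones with probability $1-p/3$. Let $\hat{\mathcal O}$ and $\hat\delta$ be its polytope and reachabilities.
> 2. Let $I=\{x:\hat\delta(x)\ge\theta\}$. All norms and inner products below are restricted to $I$.
> 3. Choose $\hat\mu,\hat\nu\in\hat{\mathcal O}$ to minimize $R=\max_{d\in\hat{\mathcal O}}\|d-\hat\nu\|_{1/\hat\mu}$, subject to $\hat\mu\ge\tau$ on $I$.
> 4. Run the policy of $\hat\mu$ for $K=\Big\lceil\frac{R^2L}{2(1-g)^3\epsilon'^2}+\frac{4\log(3D/p)}{g^2\tau}\Big\rceil$ episodes.
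>
> **Policy-optimization phase, for each task**
>
> 5. Let $\hat r$ be the average labels on the episodes of step 4. With $\lambda=\epsilon'/R^2$, return the policy of
> $$\tilde d\in\arg\max_{d\in\hat{\mathcal O}}\ \langle d,\hat r\rangle-\tfrac\lambda2\|d-\hat\nu\|^2_{1/\hat\mu}.$$

Step 3 is a convex program with one constraint per deterministic policy. We make no claim of computational efficiency.

### 4.1 Sample Complexity of ChiDesign

**Theorem 1.** *On every kernel $P$, ChiDesign is $(\epsilon,p)$-correct with budget*
$$(1+\gamma)\frac{\Gamma(P)\log N}{2\epsilon^2}+\tilde O\!\left(\frac{\mathrm{poly}(D/\gamma)}{\epsilon^2}\right).$$

*Proof sketch.* The reward errors of all tasks lie in a $\hat\mu$-weighted ellipsoid of radius $t\approx\sqrt{\log N/(2K)}$. The regularizer limits the loss to $tR$, and $R^2\lesssim\Gamma(P)$ with a constant close to one. See Appendix A. ∎

### 4.2 The Easiest and Hardest Kernels

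Let $m=\lceil\log_AS\rceil$. The *tree kernel* is the following deterministic kernel. Up to step $m$, the state records the previous actions. At step $m$, the $A^m$ action sequences are mapped onto the $S$ states. Afterwards the state never changes.

**Theorem 2.** *Every kernel satisfies*
$$H(A-1)\ \le\ \Gamma(P)\ \le\ \sum_{h=1}^H\Big(A\sum_s\delta_h(s)-1\Big)\ \le\ \sum_{h=1}^H\big(\min\{A^h,SA\}-1\big).$$
*If transitions do not depend on actions, then $\Gamma=H(A-1)$. The tree kernel has $\Gamma\ge(H-m)(SA-1)$ and $\kappa\le2SA$. It attains the rightmost bound when $S$ is a power of $A$.*

The proof is in Appendix B. By Theorems 1 and 2, for all $\epsilon$ and $p$,
$$\limsup_{N\to\infty}\frac{K_{\rm TA}(N,\epsilon,p)}{\log N}\le\frac{H(SA-1)}{2\epsilon^2}.$$
This contradicts Theorem 5 of Zhang et al. (2020) for large $H$. Their construction has uniform transitions, so its $\Gamma$ is the smallest possible and does not depend on $S$.

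Their argument splits the MDP into $HS$ bandits and gives each bandit an accuracy $\epsilon_{s,h}$ that all tasks must meet. Correctness only requires each task's errors to have a small sum, and different tasks can err in different bandits. Their conclusion that no $N$-independent bound exists remains true, as the next section shows.

## 5 Lower Bounds

Our main lower bound matches Theorem 1 on every kernel.

**Theorem 3.** *Fix $P$ and $\gamma\in(0,1)$. Suppose that*
$$\epsilon\le\frac{\gamma^2\Gamma(P)}{C\kappa(P)},\qquad\log N\ge\frac{CD}{\gamma^2}\log\frac D\gamma,\qquad K\le(1-\gamma)\frac{\Gamma(P)\log N}{2\epsilon^2}.$$
*Consider any learner that uses $K$ episodes, even one that knows $P$ and sees all $N$ labels after each step. There are $N$ Bernoulli tasks on which its probability of returning $N$ $\epsilon$-optimal policies is at most*
$$DN^{-\gamma/(8D)}+(K+1)^D\exp(-N^{\gamma/4}).$$

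*Proof sketch.* Fix the visit counts. Whatever policy is returned, some occupancy is at distance at least $\sqrt\Gamma$ from it. Tilting the rewards in that direction defeats the policy, and gives a per-task error probability of roughly $e^{-2K\epsilon^2/\Gamma}\gg1/N$. Success on all tasks is then so unlikely that we can take a union bound over all count vectors. This removes any benefit of adaptivity. See Appendix C. ∎

On the tree kernel with $H\ge2m$, we have $\Gamma/\kappa\ge H/8$. The theorem therefore covers all $\epsilon\le c\gamma^2H$ there.

**Corollary 4.** *Fix $p\in(0,1)$, and let $K^*$ be the least budget of an $(\epsilon,p)$-correct algorithm on $P$. Then*
$$\lim_{\epsilon\to0}\liminf_{N\to\infty}\frac{\epsilon^2K^*}{\log N}=\lim_{\epsilon\to0}\limsup_{N\to\infty}\frac{\epsilon^2K^*}{\log N}=\frac{\Gamma(P)}2.$$
*For $K_{\rm TA}$ the same limits equal $\frac12\sup_P\Gamma(P)$. If $S$ is a power of $A$, this is exactly $\frac12\sum_h(\min\{A^h,SA\}-1)$.*

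This follows from Theorems 1–3, since the probability in Theorem 3 tends to zero as $N\to\infty$.

The exact constant requires $\log N$ to be polynomially large in $D$. Up to a constant factor, the worst-case bound holds for every $N\ge1$.

**Theorem 5.** *Let $H\ge2m$, $\epsilon\le H/64$ and $p\le1/32$. Any task-agnostic algorithm that is $(\epsilon,p)$-correct on the tree kernel has budget*
$$K\ge c\,\frac{HSA}{\epsilon^2}\log\frac{A^HN}{p}.$$

The larger factor $H^2SA$ does arise if one explores with UCBZero.

**Theorem 6.** *For $H\ge2$ and $S\ge C$, there is a kernel with $\Gamma\le\frac32HA$ on which, with probability at least $1/2$, UCBZero takes action $1$ at step $1$ at most*
$$\frac{CK}{H^2SA}+\mathrm{poly}(D)\log\frac{DKN}p$$
*times in $K$ episodes. If $p\le1/32$ and $\epsilon\le1/\mathrm{poly}(D)$, any $(\epsilon,p)$-correct planner using these data needs $K\ge cH^2SA\log(N/p)/\epsilon^2$.*

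*Proof sketch.* Action $1$ leads to a state that is often visited anyway. After $t$ uses, its single bonus of order $t^{-1/2}$ competes with a sum of bonuses of order $H\sqrt{SA/K}$. See Appendix C. ∎

Thus the factor $H^2SA$ in the visitation bound $\Omega(K\delta_h(s)^2/(H^2SA))$ of Zhang et al. (2020, Theorem 3) cannot be reduced, even when $\delta_h(s)=1$. For large $N$, UCBZero needs $\Omega(HS)$ times as many episodes as ChiDesign on this kernel.

## 6 Sampled vs. Known Rewards

### 6.1 The Gap for Every $N$

**Theorem 7.** *For every $N\ge1$,*
$$K_{\rm TA}(N,\epsilon,p)\le K_{\rm RF}\Big(N,\frac\epsilon2,\frac p4\Big)+C\,\frac{HSA}{\epsilon^2}\log\frac{A^HN}p+\tilde O\Big(\frac{\mathrm{poly}(D)}\epsilon\Big).$$

*Proof sketch.* We estimate the rewards on a separate batch and pass the estimates to a reward-free algorithm. A change of measure over trajectories gives accuracy for all policies at a cost of $\log A^H$, in place of $\log A^{HS}$. See Appendix D. ∎

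The first two terms are both needed. Labels can be simulated from known means, so $K_{\rm TA}\ge K_{\rm RF}$ at equal parameters. Theorem 5 gives the second term.

The bounds of Ménard et al. (2021) and Chen and Zhang (2026) then locate the separation between the settings. In their parameter ranges, for small $\epsilon$ and up to logarithmic factors, sampled rewards are no harder than known rewards while $\log N\le H^2S$. Beyond that point, label noise dominates and the complexity is $\Theta(HSA\log N/\epsilon^2)$.

### 6.2 Correlated Labels

The labels of one episode may share a source of noise, such as the mood of a user. In the *correlated model*, the $H$ labels of a task on a trajectory $(x_1,\dots,x_H)$ follow an arbitrary trajectory-dependent law on $[0,1]^H$ with means $r(x_1),\dots,r(x_H)$. Labels remain independent across episodes and tasks. Let $K_{\rm corr}$ be the resulting minimax budget.

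**Theorem 8.** *Under the conditions of Theorem 5 and with $S\ge2$,*
$$K_{\rm corr}(N,\epsilon,p)\ge c\,\frac{HS(A+H)}{\epsilon^2}\log\frac Np,$$
$$K_{\rm corr}(N,\epsilon,p)\le K_{\rm RF}\Big(N,\frac\epsilon2,\frac p4\Big)+C\,\frac{HS(A+H)}{\epsilon^2}\log\frac{A^{HS}N}p+\tilde O\Big(\frac{\mathrm{poly}(D)}\epsilon\Big).$$

*Proof sketch.* Correlation adds cross terms between the importance weights of different steps. Under a Markov exploration policy, the action at the later step averages out. The cross terms therefore total $O(H^2S)$, with no factor $A$. See Appendix D. ∎

Since $K_{\rm RF}$ is bounded in $N$, even arbitrary correlation does not restore the coefficient $H^2SA$ when $H$ and $A$ are both large.

## 7 Conclusions

For small $\epsilon$ and large $K$, a dataset of $K$ episodes can serve $\exp\big((2+o(1))K\epsilon^2/\Gamma(P)\big)$ tasks and no more. Neither knowledge of the dynamics nor reward feedback changes this exponent. We have not optimized the $N$-independent terms, and we leave open whether $\Gamma(P)$ can be approximated efficiently.

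## Broader Impact

This work is theoretical. It may help in deciding how much data to log when many objectives will be optimized from noisy feedback.

# Appendices

Throughout, $n(x)$ is the number of visits to $x$ in the batch under discussion.

## A Proof of the Upper Bound

We use Theorem 3.3 of Jin et al. (2020). For $\eta,p\in(0,1)$, their algorithm spends $\tilde O(H^5S^3A/\eta)$ episodes. With probability $1-p$, it finds a mixture policy whose occupancy is at least $\delta(x)/(2D)$ whenever $\delta(x)\ge\eta$.

**Lemma 9.** *For $\beta,\zeta,p\in(0,1)$, one can learn from $\tilde O(H^6S^4A^2/(\beta\zeta))$ episodes a kernel $\hat P$ such that, with probability $1-p$,*
$$|\hat d^\pi(x)-d^\pi(x)|\le\beta d^\pi(x)+\zeta\quad\text{for all Markov }\pi\text{ and all }x.$$

*Proof.* Put $\eta=\zeta/(4D)$, $b=\beta/(2H)$ and $\iota=\log(6DS/p)$. Obtain the mixture above with failure probability $p/2$. Run it for $M=\lceil64HSD^2\iota/(\beta\zeta)\rceil$ episodes, and let $\hat P$ be the empirical kernel, with arbitrary unvisited rows.

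By the Chernoff and Bernstein inequalities, except with probability $p/2$, we have $n(x)\ge M\delta(x)/(4D)$ whenever $\delta(x)\ge\eta$, and
$$|\hat P(s'|x)-P(s'|x)|\le bP(s'|x)+\frac{\iota}{b\,n(x)}\quad\text{for all }x,s'.$$
Let $e(x)=\min\{1,2S\iota/(b\,n(x))\}$. Then $\delta(x)e(x)\le\zeta/(4D)$ for every $x$.

Consider the substochastic kernels
$$Q^-=\min\{P,\hat P/(1-b)\},\qquad Q^+=\min\{\hat P,(1+b)P\}.$$
Each loses mass at most $e(x)$ in row $x$. Their occupancies under $\pi$ satisfy $d^-\le d$ and $d^+\le(1+b)^Hd\le(1+\beta)d$. So each loses total mass at most $2\sum_x\delta(x)e(x)\le\zeta$ over an episode.

Since $Q^-\le P$ and $Q^+\le\hat P$, it follows that
$$d\le d^-+\zeta\le(1-b)^{-H}\hat d+\zeta,\qquad\hat d\le d^++\zeta\le(1+\beta)d+\zeta.$$
As $(1-b)^H\ge1-\beta$, the lemma follows. ∎

**Proof of Theorem 1.** Step 1 applies Lemma 9 with $\beta=\zeta=g\tau/2$, which costs $\tilde O(\mathrm{poly}(D/\gamma)/\epsilon^2)$ episodes. Assume that it succeeds.

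*The design.* Let $\mu,\nu$ attain $\Gamma$, and let $\mu',\nu'$ be the model occupancies of their Markov policies. Take $\mu_0\in\hat{\mathcal O}$ with $\mu_0\ge\hat\delta/D$, and set $w=(1-g)\mu'+g\mu_0$. On $I$ we have $w\ge\tau$ and
$$w\ge(1-g)(\mu-g\tau)+\tau\ge(1-g)\mu.$$
Thus $(w,\nu')$ is feasible in step 3. By the triangle inequality and $\Gamma\ge1$ (Theorem 2),
$$R\le\sqrt{\Gamma/(1-g)}+2g\tau\sqrt{D/\tau}\le(1+3g)\sqrt\Gamma.$$
Since $(1+3g)^2(1-g)^{-3}(1-3g)^{-2}\le1+\gamma$, the budget is as claimed.

*The estimates.* On $I$, the true occupancy of the exploration policy is at least $(1-g)\hat\mu$. By Chernoff's bound, $n\ge(1-g)^2K\hat\mu$ on $I$ except with probability $p/3$.

Given the trajectories, the variables $\xi_x=2\sqrt{n(x)}(\hat r(x)-r(x))$ of one task are independent and $1$-sub-Gaussian. Hence $\mathbb E\exp(\frac{1-g}2\sum_I\xi_x^2)\le g^{-D/2}$. By Markov's inequality and a union bound, except with probability $p/3$ every task satisfies
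$$\sum_{x\in I}\hat\mu(x)(\hat r(x)-r(x))^2\le\frac{L}{2(1-g)^3K}\le t^2,\qquad t:=\epsilon'/R.$$

*The policies.* Write $\|\cdot\|$ for the $1/\hat\mu$ norm on $I$. For every $d\in\hat{\mathcal O}$, first-order optimality of $\tilde d$ gives
$$\langle d-\tilde d,\hat r\rangle_I\le\tfrac\lambda2\big(\|d-\hat\nu\|^2-\|\tilde d-\hat\nu\|^2-\|d-\tilde d\|^2\big)\le\tfrac\lambda2\big(R^2-\|d-\tilde d\|^2\big).$$
By Cauchy–Schwarz,
$$\langle d-\tilde d,r-\hat r\rangle_I\le t\|d-\tilde d\|\le\tfrac\lambda2\|d-\tilde d\|^2+\tfrac{t^2}{2\lambda}.$$
Adding these gives $\langle d-\tilde d,r\rangle_I\le\epsilon'$. The triples outside $I$ contribute at most $D\theta\le g\epsilon$. Passing to the true kernel costs at most $2Dg\tau\le2g\epsilon$. The total is at most $\epsilon$. ∎

## B Proof of the Properties of $\Gamma$

We use the following first-order condition. If $\mu$ maximizes $\sum_iw_i\log(\mu_i+z)$ over a convex set, with finite value, then every $d$ in the set satisfies
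$$\sum_iw_i\frac{d_i+z}{\mu_i+z}\le\sum_iw_i.\tag{1}$$

**Proof of Theorem 2.** Apply (1) to $\mathcal O$ on the reachable triples, with $w=\delta$ and $z=0$. Taking $\nu=\mu$ gives
$$\|d-\mu\|^2_{1/\mu}=\sum_x\frac{d(x)^2}{\mu(x)}-H\le\sum_x\frac{\delta(x)d(x)}{\mu(x)}-H\le\sum_x\delta(x)-H.$$
This is the middle inequality. Also $\delta_{h+1}(s')\le\sum_{s,a}\delta_h(s)P_h(s'|s,a)$, so $\sum_s\delta_h(s)\le\min\{A^{h-1},S\}$. This gives the last inequality.

For lower bounds, let $d$ be any random element of $\mathcal O$. Each layer of $\mu$ sums to one, so Cauchy–Schwarz gives
$$\Gamma\ge\min_\mu\sum_x\frac{\operatorname{Var}d(x)}{\mu(x)}\ge\sum_h\Big(\sum_{s,a}\sqrt{\operatorname{Var}d(h,s,a)}\Big)^2.\tag{2}$$
Take $d$ to be the occupancy of a uniformly random action sequence $(a_1,\dots,a_H)$. Then $d(h,s,a)=d(h,s)\mathbb 1[a_h=a]$, where the state marginal $d(h,s)$ is independent of $a_h$. Hence
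$$\operatorname{Var}d(h,s,a)\ge(\mathbb Ed(h,s))^2(A-1)/A^2,$$
and (2) gives $\Gamma\ge H(A-1)$. If transitions ignore actions, then $\sum_s\delta_h(s)=1$ and equality holds.

On the tree kernel, a random path that is uniform over $M$ pairs at step $h$ contributes $M-1$ to (2). Choosing the final state and all later actions uniformly gives $(H-m)(SA-1)$. If $S=A^m$, a uniform action sequence has $M=\min\{A^h,SA\}$ at every step.

Finally, uniform actions visit each reachable triple with $h\le m$ with probability at least $A^{-m}\ge1/(SA)$. A uniform final state followed by uniform actions visits each later triple with probability $1/(SA)$. Mixing these two policies gives $\kappa\le2SA$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 3

Set
$$g=\frac\gamma{100},\qquad\ell=\frac{\gamma\log N}{8D},\qquad U=\frac{2\epsilon\kappa}{g\Gamma},\qquad\sigma=\frac{g\epsilon}{2H}.$$
For large $C$ we have $U\le g/2$. Let $\Theta=(\sigma\mathbb Z\cap[-U,U])^D$. Since $\Gamma\ge H$ and $\kappa\le D$,
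$$T:=\log|\Theta|\le D\log(9D/g^2).$$

Each task independently draws $u$ uniformly from $\Theta$ and has Bernoulli labels with means $\frac12+u$. It suffices to bound the success probability under this prior. For each task and triple, draw a list of $K$ labels in advance. The $i$-th visit reveals the $i$-th label.

*Step 1: the counts.* Call $n\in\{0,\dots,K\}^D$ *feasible* if $n\le(1+g)K\bar\mu+\ell/g$ coordinatewise for some $\bar\mu\in\mathcal O$.

Condition on the label lists and the learner's randomness. In episode $k$, the learner then follows a history-dependent policy. Its occupancy given the earlier episodes is some $\mu_k\in\mathcal O$. Let $\bar\mu$ be the average of the $\mu_k$. The usual exponential supermartingale gives
$$\mathbb E\exp\big(g\,n(x)-(e^g-1)K\bar\mu(x)\big)\le1.$$
Since $e^g-1\le g(1+g)$, the realized counts are feasible except with probability $De^{-\ell}$.

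*Step 2: defeating a given output.* Fix a feasible $n$ with witness $\bar\mu$. Let $\mu=(1-g)\bar\mu+g\mu_0$, where $\mu_0\in\mathcal O$ satisfies $\mu_0\ge\delta/\kappa$. For any output $\nu\in\mathcal O$, there is $d\in\mathcal O$ with $G:=\|d-\nu\|^2_{1/\mu}\ge\Gamma$. Define
$$u_0(x)=\frac{(1+2g)\epsilon}{G}\cdot\frac{d(x)-\nu(x)}{\mu(x)}.$$
As $|d-\nu|\le\delta$ and $\mu\ge g\delta/\kappa$, we have $|u_0|\le U$.

Round $u_0$ toward zero to obtain $u\in\Theta$. Both $d$ and $\nu$ have total mass $H$, so
$$\langle d-\nu,\tfrac12+u\rangle\ge(1+2g)\epsilon-2H\sigma>\epsilon,\qquad\sum_x\mu(x)u(x)^2\le\frac{(1+2g)^2\epsilon^2}\Gamma.$$
In particular, $\nu$ is not $\epsilon$-optimal for $u$.

Let $\beta_x=\operatorname{artanh}(2u(x))$ and $J(u)=\frac12\sum_xn(x)\beta_x^2$. Feasibility and $|\beta_x|\le2(1+g)|u(x)|$ give
$$(1+g)J(u)\le\frac{(1+g)^4(1+2g)^2}{1-g}\cdot\frac{2K\epsilon^2}\Gamma+D\ell\le\Big(1-\frac\gamma2+\frac\gamma8\Big)\log N.\tag{3}$$

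*Step 3: one task with fixed counts.* Let $\rho(n)$ be the Bayes error probability for one task, given the first $n(x)$ labels at each $x$. For each label array, apply Step 2 to the output of a deterministic Bayes rule. This assigns an element of $\Theta$ to each array.

Let $\mathbb P_0$ be the law of fair-coin labels. Some $u$ is assigned on an event $E$ with $\mathbb P_0(E)\ge e^{-T}$. Write $J=J(u)$, code the labels as $y_{x,i}=\pm1$, and let $Y=\sum_{x,i}\beta_xy_{x,i}$. Then
$$\log\frac{d\mathbb P_u}{d\mathbb P_0}=Y-\sum_xn(x)\log\cosh\beta_x\ge Y-J.$$

For $\lambda>0$, we have $\mathbb E_0[e^{-\lambda Y}\mid E]\le e^{\lambda^2J+T}$. Jensen's inequality and optimization over $\lambda$ give $\mathbb E_0[Y\mid E]\ge-2\sqrt{JT}$. A second application of Jensen gives
$$\mathbb P_u(E)\ge\exp(-T-J-2\sqrt{JT}).$$
The rule fails for $u$ on $E$, and $u$ has prior mass $e^{-T}$. Using $2\sqrt{JT}\le gJ+T/g$ and (3),
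$$\rho(n)\ge\exp\big(-(1+g)J-(2+1/g)T\big)\ge N^{-1+\gamma/4}.$$
The last step uses $(2+1/g)T\le\frac\gamma8\log N$, which follows from the hypothesis on $N$.

*Step 4: all tasks with adaptive counts.* The likelihood of the full transcript is a product of one factor per task, times factors that do not depend on the task parameters. So the posteriors of the tasks are independent. Each is computed from that task's revealed labels, exactly as if the counts had been fixed.

Let $e_j(n)$ be the least posterior error probability for task $j$, given its first $n(x)$ labels at each $x$. Given the transcript, the success probability is at most $\prod_j(1-e_j(n))$, evaluated at the realized counts.

For each fixed $n$, the variables $e_j(n)$ are i.i.d. with mean $\rho(n)$. Therefore
$$\mathbb P(\text{success})\le De^{-\ell}+\sum_{n\text{ feasible}}(1-\rho(n))^N\le DN^{-\gamma/(8D)}+(K+1)^De^{-N^{\gamma/4}}.\qquad∎$$

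### C.2 Proof of Theorem 5

**Lemma 10.** *Let $\omega\mapsto\omega'$ be a permutation of a finite set of tasks such that no policy is $\epsilon$-optimal for both $\omega$ and $\omega'$. Let $\mathbb P_\omega$ be the law of one task's labels given the trajectories. Suppose that, with probability at least $1/2$ over the trajectories of a task-agnostic algorithm, the average of $\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega'})$ over $\omega$ is at most $J$. If the algorithm is $(\epsilon,p)$-correct and $p\le1/32$, then $J\ge\frac15\log(N/p)$.*

*Proof.* Draw the $N$ tasks independently and uniformly. They are independent of the trajectories. On the stated event, the Bretagnolle–Huber and Jensen inequalities show that each task has Bayes error at least $e^{-J}/4$.

The tasks and their labels are independent given the trajectories, so
$$p\ge\tfrac12\big(1-\exp(-Ne^{-J}/4)\big).$$
Hence $Ne^{-J}\le16p$. The claim follows because $N/p\ge32$. ∎

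To prove the theorem, let $H'=H-m\ge H/2$ and $\Delta=8\epsilon/H'\le1/4$. A task consists of a state $s^*$ and actions $(a_h^*)_{h>m}$, all chosen uniformly. Its labels are Bernoulli, with mean $\frac12+\Delta$ at the *planted* triples $(h,s^*,a_h^*)$ and $\frac12$ elsewhere. A policy is $\epsilon$-optimal exactly when it visits at least $7H'/8$ planted triples in expectation.

For any trajectories, the number of planted visits has prior mean $KH'/(SA)$. Both KL divergences between Bernoulli$(\frac12)$ and Bernoulli$(\frac12+\Delta)$ are at most $4\Delta^2$. Put
$$J_0=\frac{4\Delta^2KH'}{SA}=\frac{256K\epsilon^2}{H'SA}.$$
Shifting every $a_h^*$ cyclically produces a disjoint planted set, so no policy solves both tasks. Lemma 10 gives
$$2J_0\ge\tfrac15\log(N/p)\ge\log2.\tag{4}$$

Next, fix any $\nu\in\mathcal O$. Given $s^*$, the variables $\nu(h,s^*,a_h^*)\in[0,1]$ are independent with means at most $1/A$. By Hoeffding's relative-entropy bound, $\nu$ is $\epsilon$-optimal with prior probability at most
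$$\exp\big(-H'\,\mathrm{kl}(7/8,1/A)\big)\le A^{-H'/4}.$$
So if the labels of task $1$ are replaced by fair coins, the algorithm solves that task with probability at most $A^{-H'/4}$.

The KL divergence from the true experiment to this modified one is at most $J_0$. By data processing,
$$J_0\ge\tfrac{31}{32}\cdot\tfrac{H'}4\log A-\log2.$$
Together with (4), this gives $J_0\ge c\log(A^HN/p)$. ∎

### C.3 Proof of Theorem 6

UCBZero initializes $\bar Q=H$ and acts greedily. On the $t$-th visit to a triple, it moves $\bar Q$ toward $\bar V_{h+1}(s')+B/\sqrt t$ with step size $(H+1)/(H+t)$. Here
$$\bar V_h=\min\{H,\max_a\bar Q_h\},\qquad\bar V_{H+1}=0,\qquad B^2=\Theta\big(H^3\log(DKN/p)\big).$$
In particular, $B\ge H$ for large $S$. Ties may be broken arbitrarily.

After $t\ge1$ visits, $\bar Q$ is an average of its targets with weights $\alpha_t^i$. By Lemma 4.1 of Jin et al. (2018),
$$\frac1{\sqrt t}\le\sum_i\frac{\alpha_t^i}{\sqrt i}\le\frac2{\sqrt t},\qquad\sum_i(\alpha_t^i)^2\le\frac{2H}t,\qquad\sum_{t\ge i}\alpha_t^i=1+\frac1H.$$

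*The kernel.* Call one state the sink. At step $1$, action $1$ leads to the sink. Every other action leads to the sink with probability $1/2$, and otherwise to a uniform other state. Afterwards the state never changes. Since $\sum_s\delta_h(s)\le3/2$, Theorem 2 gives $\Gamma\le\frac32HA$.

*Values at step 2.* As long as at most $M$ episodes have entered $s$,
$$\bar V_2(s)\ge\min\{H,(H-1)B\sqrt{A/M}\}.\tag{5}$$
This follows by backward induction on $h$, because at each step some action has been used at most $M/A$ times.

Conversely, when the $M$-th episode enters $s$,
$$\bar V_2(s)\le14HB\sqrt{A/M}.\tag{6}$$
This is trivial for $M<A$. For $M\ge A$, backward induction shows that the targets, and hence the values $\bar V_h(s)$, are nonincreasing in time. Let $\Sigma_h$ be the sum of $\bar V_h(s)$ at the start of the first $M$ episodes entering $s$. Expanding $\bar Q$ at each greedy action gives
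$$\Sigma_h\le HA+(1+1/H)\Sigma_{h+1}+4B\sqrt{AM}.$$
So $\Sigma_2\le5eHB\sqrt{AM}$, and monotonicity gives (6).

*A good event.* Let $t_0=16H\log(8SK)$ and $k_0=\lceil SA(B^2+H^2t_0)\rceil$. By the Chernoff and Hoeffding bounds, the following both hold with probability at least $1/2$.

- For each $k\in[k_0,K]$, at least $k/4$ of the first $k$ episodes enter the sink, and at most $2k/S$ enter any other given state.
- After any $t\ge t_0$ uses of action $2$ at step $1$, the uses that avoided the sink have total weight at least $1/4$.

On this event, in every episode $k\ge k_0$,
$$\bar Q_1(s_1,2)\ge\lambda_k:=\tfrac1{12}HB\sqrt{SA/k}.$$
If action $2$ has been used at least $t_0$ times, this follows from (5). Otherwise $\bar Q_1(s_1,2)\ge\min\{H,B/\sqrt{t_0}\}\ge\lambda_k$.

*Counting action 1.* Let $k_1<\dots<k_T$ be the episodes that start with action $1$. Let $v_i$ be the value of the sink used in episode $k_i$. By (6), $v_i\le14HB\sqrt{A/i}$. If $k_i\ge k_0$ and $S$ is large enough, then also
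$$v_i\le28HB\sqrt{A/k_i}\le\lambda_{k_i}/4.$$

Greedy selection requires $\bar Q_1(s_1,1)\ge\lambda_{k_i}$ whenever $k_i\ge k_0$. Sum these inequalities, and write $\Lambda=\sum_{i:k_i\ge k_0}\lambda_{k_i}$. The weight identities give
$$\Lambda\le H+2\sum_iv_i+4B\sqrt T\le H+56HB\sqrt{Ak_0}+\Lambda/2+4B\sqrt T.$$
If $T\ge H^2Ak_0$, it follows that $T\lambda_K/2\le\Lambda\le122B\sqrt T$. In either case,
$$T\le\frac{CK}{H^2SA}+H^2Ak_0,$$
which is the first claim.

*Planning.* Consider two Bernoulli tasks with mean $\frac12\pm3\epsilon$ at $(1,s_1,1)$ and $\frac12$ elsewhere. No policy is $\epsilon$-optimal for both. Lemma 10 gives
$$\log\frac Np\le C\epsilon^2\Big(\frac K{H^2SA}+\mathrm{poly}(D)\log\frac{DKN}p\Big).$$
We may assume $K\le H^2SA\log(N/p)/\epsilon^2$. Then $\log(DKN/p)\le C\log(D/\epsilon)\log(N/p)$. For $\epsilon\le1/\mathrm{poly}(D)$, the second term contributes at most half of the left side. This proves the second claim. ∎

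## D Proofs for Sampled vs. Known Rewards

**A common design.** Let $z=\epsilon/(96AD)$. Apply Lemma 9 with $\beta=1/2$, $\zeta=z/2$ and failure probability $p/4$. This costs $\tilde O(\mathrm{poly}(D)/\epsilon)$ episodes and gives
$$\tfrac12(d^\pi+z)\le\hat d^\pi+z\le\tfrac32(d^\pi+z).$$

In $\hat{\mathcal O}$, average a maximizer of $\sum_x\log(\hat\mu(x)+z)$ with a maximizer of $\sum_{h,s}\log(\hat\mu(h,s)+Az)$. Let $\pi_0$ be the Markov policy of this average, and let $\mu$ be its true occupancy. By (1), every $d\in\mathcal O$ satisfies
$$\sum_x\frac{d(x)+z}{\mu(x)+z}\le6D,\qquad\sum_{h,s}\frac{d(h,s)+Az}{\mu(h,s)+Az}\le6HS.\tag{7}$$
Here averaging costs a factor $2$, and passing to the true kernel costs a factor $3$.

Let $I=\{x:\mu(x)\ge Az\}$. By (7),
$$\sum_{x\notin I}d(x)\le12ADz=\frac\epsilon8,\qquad\sum_{x\in I}\frac{d(x)}{\mu(x)}\le12D.\tag{8}$$
Run $\pi_0$ for $K\ge8\log(4D/p)/z$ episodes. Except with probability $p/4$, we have $n\ge K\mu/2$ on $I$. Let $\hat r\in[0,1]^D$ be the average labels, set to zero at unvisited triples.

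For both upper bounds it suffices to show that, except with probability $p/4$,
$$\Big|\sum_{x\in I}d(x)(\hat r(x)-r(x))\Big|\le\frac\epsilon8\quad\text{for all tasks and all }d\in\mathcal O.\tag{9}$$
Indeed, by (8) and (9), any $\epsilon/2$-optimal policy for $\hat r$ is $\epsilon$-optimal for $r$. We find such policies by running a reward-free algorithm on fresh episodes. The $N$ estimates are independent of those episodes, so they count as rewards fixed in advance.

**Proof of Theorem 7.** Condition on the collected trajectories, and fix a task. For any possible trajectory $\chi$, let
$$Z(\chi)=\sum_{x\in\chi\cap I}(\hat r(x)-r(x)),\qquad V(\chi)=\sum_{x\in\chi\cap I}\frac1{n(x)}.$$
By Hoeffding's lemma, $\exp(\pm\lambda Z(\chi)-\lambda^2V(\chi)/8)$ has expectation at most one over the labels.

Average over $\chi$ under the uniform policy and apply Markov's inequality. Except with probability $p/4$, the average is at most $8N/p$ for all tasks and both signs.

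The trajectory law of any policy $\pi$ is at most $A^H$ times that of the uniform policy. With $L=\log(8A^HN/p)$, Jensen's inequality therefore gives
$$|\mathbb E_\pi Z|\le\frac L\lambda+\frac\lambda8\mathbb E_\pi V\le\frac L\lambda+\frac{3\lambda D}K.$$
The last step uses (8) and $n\ge K\mu/2$. Taking $\lambda=\sqrt{KL/(3D)}$ proves (9) once $K\ge768DL/\epsilon^2$. ∎

**Proof of Theorem 8.** *Upper bound.* By convexity, it suffices to prove (9) for each deterministic Markov policy $\pi$. Let $d=d^\pi$, and define
$$w(x)=\mathbb 1[x\in I]\frac{d(x)}{\mu(x)},\qquad W=\sum_hw(x_h).$$
By (8), $W\le12D$, and the diagonal terms of $\mathbb E_{\pi_0}W^2$ sum to at most $12D$.

For the cross terms, $\pi_0$ is Markov, so
$$\mathbb E_{\pi_0}[w(x_{h'})\mid s_{h'}=s,\text{ past}]=\sum_{a:(h',s,a)\in I}\frac{d(h',s,a)}{\mu(h',s)}\le\frac2{\mu(h',s)+Az}.$$
Let $d^{[h]}$ be the occupancy of the policy that follows $\pi$ through step $h$ and $\pi_0$ afterwards. Since $\mu w\le d$, inequality (7) gives
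$$\mathbb E_{\pi_0}\Big[w(x_h)\sum_{h'>h}w(x_{h'})\Big]\le\sum_{h',s}\frac{2d^{[h]}(h',s)}{\mu(h',s)+Az}\le12HS.$$
Hence $\mathbb E_{\pi_0}W^2\le12D+24H^2S$.

Take $K\ge CD^4\log(8A^{HS}/p)$. By Hoeffding's inequality, except with probability $p/8$, every deterministic Markov policy has
$$\frac1K\sum_kW_k^2\le25HS(A+H),$$
where $W_k$ is the value of $W$ in episode $k$.

Given the trajectories, the sum in (9) is a sum of independent centered terms, one per episode. Since $n\ge K\mu/2$ on $I$, the $k$-th term lies in an interval of length at most $2W_k/K$. Apply Hoeffding's inequality with a union bound over tasks and policies. Except with probability $p/8$, all these sums have absolute value at most
$$\sqrt{50HS(A+H)\log(16A^{HS}N/p)/K}.$$
This proves (9) with the claimed budget.

*Lower bound.* Independent labels are a special case, so Theorem 5 supplies the term $HSA\log(N/p)/\epsilon^2$.

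For the other term, use the tree kernel with $\Delta=8\epsilon/(H-m)$. A task is a state $s^*$. The labels at steps $h\le m$ are independent fair coins. In an episode that settles in $s$, all later labels equal one shared coin of mean $\frac12+\Delta\mathbb 1[s=s^*]$.

An $\epsilon$-optimal policy must reach $s^*$ with probability at least $7/8$. Shift $s^*$ cyclically. No policy solves both tasks, and the average KL divergence is at most $8\Delta^2K/S$. Lemma 10 gives $K\ge cH^2S\log(N/p)/\epsilon^2$. ∎
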